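\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Computational Thresholds for Classifying Gaussian Mixtures\\ under Group Level Distributional Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
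A classifier that serves a heterogeneous population should remain accurate on its worst group when the distribution of each group shifts. Konti et al.\ express this goal as a min-max-sup problem with one Wasserstein ball per group. We determine how well this problem can be solved in polynomial time for the $0$--$1$ loss. In our model the groups are known Gaussian mixtures with a shared covariance and means in a subspace of fixed dimension, and the benchmark is the best linear classifier. Any two of the three levels can then be solved to any accuracy, with any efficiently computable norm as the ground cost. Unless $\mathrm{NP}=\mathrm{RP}$, the three levels together cannot, and we find two sharp thresholds. First, twice the optimal error is attainable for every such norm, while every smaller factor is unattainable for some block norm. Second, for the $\ell_p$ cost with $1\le p<2$, the optimal error can be matched at every fraction of the radius below $(\E|\cN(0,1)|^p)^{1/p}$ and at no fraction above it. The upper bounds allow an arbitrarily small additive error. The lower bounds need only two groups and apply to every efficiently computable deterministic classifier, whatever its architecture. The obstruction disappears for the $\ell_2$ and $\ell_\infty$ costs, and for randomized classifiers. Our main tool is an algorithmic Gaussian isoperimetric inequality with the sharp constant.
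\end{abstract}

\section{Introduction}

Training data often come from several groups, and the distribution of each group may change after a model is deployed. Group Distributionally Robust Optimization (Group DRO) addresses the first difficulty by minimizing the loss of the worst group \cite{sagawa}. Wasserstein DRO addresses the second by minimizing the worst loss over a ball of distributions \cite{sinha}. Konti et al.\ \cite{konti} combine them in a problem with three levels: a minimum over models, a maximum over groups, and a supremum over a Wasserstein ball around each group. They analyze a gradient method for finding stationary points of a penalized surrogate, and they evaluate the resulting model by its worst-group accuracy. This leaves a basic question open. If each kind of robustness can be achieved efficiently on its own, can both be achieved efficiently at once?

Much is known about each kind separately. For Group DRO, a few calls to a weighted learner produce a nearly optimal randomized classifier from nearly the optimal number of samples \cite{zhang}. Hashing the input can make such a classifier deterministic when the data have no heavy atoms \cite{cotter}. For adversarial perturbations, learners that may leave the benchmark class attain the sample complexity of ordinary learning \cite{montasser,hanneke}. For two balanced Gaussian classes with a shared covariance, the optimal robust classifier is linear and is found by convex programming \cite{bhagoji,dan}.

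Existing lower bounds do not isolate the cost of the combination. Those of \cite{dkm} require the output to be a halfspace. Those of \cite{bubeck,degwekar} allow any output, but they concern a single distribution and rely on cryptographic assumptions or the statistical query model. For ordinary learning with unrestricted output, there are known barriers to proving NP-hardness at all \cite{abx}. The closest result is due to Larsen, Montasser and Zhivotovskiy \cite{larsen}, who show that deterministic learning from multiple distributions is NP-hard. Their instances have no distribution shift. They use atomic distributions, a growing number of groups and a vanishing additive error.

In this work, we answer the question negatively and measure the loss exactly in a Gaussian mixture model. Removing any one of the three levels makes the problem tractable. With all three, two groups suffice for NP-hardness with a constant gap, even if the learner knows the distributions and may output any efficiently computable deterministic classifier. We give algorithms that match the lower bounds at a factor of $2$ in the error for general norms, and at an explicit factor in the radius for each $\ell_p$ norm with $1\le p<2$.

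The reason for the hardness is the following. Where two groups with opposite labels overlap, a classifier must share its mistakes between them. A deterministic classifier has to do so by cutting the overlap into two parts, and under distribution shift the cut must have a thin boundary. We show that black-box access to any such cut, however irregular, reveals an equally good linear cut. Finding the best linear cut is an operator norm problem whose hardness is known \cite{brs,bgglt}.

Our extraction procedure is an online attack in the spirit of computational concentration of measure \cite{emm}. Its analysis uses a gradient bound of Bakry and Ledoux \cite{bakry} and is related to martingale proofs of Gaussian isoperimetry \cite{barthe}. It differs from earlier attacks in attaining the exact isoperimetric profile, and in returning a certificate whenever it falls short. Our $\ell_p$ algorithm combines Gaussian rounding \cite{rietz,nesterov} with the conditioning technique of \cite{barak,rt}.

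Section~\ref{sec:setup} defines the problem and Section~\ref{sec:method} presents the algorithms. Section~\ref{sec:results} states the theorems, and Sections~\ref{sec:disc} and~\ref{sec:concl} discuss them. All proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

We consider $G$ groups with distributions $\mathbb P^1,\dots,\mathbb P^G$ on pairs $(x,y)\in\R^d\times\{\pm1\}$. A classifier is a Borel map $h:\R^d\to\{\pm1\}$. The linear classifiers are $h_{w,b}(x)=\sign(\ip wx+b)$, with $\sign 0=1$, and they include the two constants. We write $|\cdot|$ for the Euclidean norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\subsection{Distribution Shifts Across and Within Groups}

Fix an order $r\in[1,\infty]$ and a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$.

\begin{definition}[Wasserstein ball]
The ball $\mathcal P_g(\rho)$ consists of the laws of all pairs $(x',y)$ such that $(x,y)\sim\mathbb P^g$ and the random variable $\|x'-x\|$ has $L_r$ norm at most $\rho$.
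\end{definition}

For finite $r$, this is the ambiguity set of \cite{konti} with center $\mathbb P^g$, transportation cost $\|x-x'\|^r$ and labels held fixed. The case $r=\infty$ describes adversarial perturbations. The robust group-level error is
\[
R_g(h;\rho)=\sup_{\mathbb Q\in\mathcal P_g(\rho)}\mathbb Q\bigl(h(x)\ne y\bigr).
\]
Given radii $\rho_g\ge0$, our benchmark is the min-max-sup value
\begin{equation}\label{eq:opt}
\OPT=\inf_{w,b}\ \max_{q\in\Delta_G}\ \sum_{g=1}^G q_g\,R_g(h_{w,b};\rho_g)=\inf_{w,b}\ \max_g R_g(h_{w,b};\rho_g),
\end{equation}
where $\Delta_G$ is the probability simplex.

\begin{definition}[Approximation guarantee]
A randomized learner \emph{achieves} $(c,\beta,\varepsilon)$ if, with probability at least $2/3$, it outputs a deterministic classifier $h$ with
\[
\max_g R_g(h;\beta\rho_g)\le c\cdot\OPT+\varepsilon .
\]
The classifier may be any program that can be evaluated in polynomial time.
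\end{definition}

Thus $c\ge1$ relaxes the error and $\beta\le1$ relaxes the radius.

\subsection{The Gaussian Mixture Model}

\begin{assumption}[Data]\label{as:data}
In group $g$ we have $x=\mu+\Sigma^{1/2}\xi$, where $\xi\sim\cN(0,I)$ is independent of $(\mu,y)$, and $(\mu,y)$ has a finitely supported law that depends on $g$. All means $\mu$ lie in one subspace $V$ of dimension $k\ge1$. The learner is given $\Sigma$, these laws and the radii.
\end{assumption}

The numbers of groups and of mixture components are arbitrary. The model of core, spurious and noise features in \cite{sagawa2} is an example with $k=2$.

\begin{assumption}[Size]\label{as:size}
A number $N\ge4$ bounds $d$, the length of the input, every $|\mu|$ and every $\rho_g$. Moreover, $N^{-1}I\preceq\Sigma\preceq NI$ and $N^{-1}|v|\le\|v\|\le N|v|$, and the norm can be evaluated in polynomial time.
\end{assumption}

Both assumptions are in force throughout. We treat $k$ and $r$ as constants, and polynomial time means time polynomial in $N$. We write $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$.

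\section{Methodology}\label{sec:method}

We use two algorithms. The first gives the upper bounds. The second turns a good classifier into a solution of an NP-hard problem, and so gives the lower bounds.

\subsection{Search over Score Distributions}

Choose a basis $a_1,\dots,a_k$ of $V$ and vectors $a_1^*,\dots,a_k^*\in\R^d$ such that
\begin{equation}\label{eq:basis}
\|a_j\|\le1,\qquad\|a_j^*\|_*\le2,\qquad\ip{a_i}{a_j^*}=\mathbf 1\{i=j\}.
\end{equation}
For $m\in\R^k$ let
\[
H_m=\{w:\ip{a_j}w=m_j\text{ for all }j\},\qquad \cK_m=\{w\in H_m:\|w\|_*\le1\}.
\]
For $\mu\in V$, all $w\in H_m$ give the same value $\ip w\mu$, which we denote by $m(\mu)$. The law of the score $y(\ip wx+b)$ therefore depends only on the \emph{profile} $(m,b,s)$, where $s=\|w\|_\Sigma$. A profile has $k+2$ coordinates, so Algorithm~\ref{alg:profile} can enumerate a fine grid of them.

\begin{algorithm}[h]
\caption{Profile search}\label{alg:profile}
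\begin{algorithmic}[1]
\Require accuracy $\varepsilon\in(0,1)$, mesh $\zeta=1/\poly(N,1/\varepsilon)$
\For{$m\in(\zeta\mathbb Z\cap[-1,1])^k$ with $\cK_m\neq\emptyset$}
\State $w_m\gets\arg\min_{w\in\cK_m}\|w\|_\Sigma$
\For{$b\in\zeta\mathbb Z$ with $|b|\le2N^2/\varepsilon$, and $s\in(\|w_m\|_\Sigma+\zeta\mathbb Z_{\ge0})\cap[N^{-2},N^2]$}
\State list $(m,b,s)$ with the random classifier $h_{w_m,\,b+Z}$, where $Z\sim\cN(0,s^2-\|w_m\|_\Sigma^2)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Line 2 minimizes the variance of the score, which is a convex problem. The best profile may call for a larger variance, and line 4 supplies it through a random intercept. A deterministic classifier must draw this variance from the features. That requires \emph{maximizing} $\|w\|_\Sigma$ over $\cK_m$, which is the only hard step.

\subsection{Extracting a Linear Cut from an Arbitrary Classifier}

Let $S$ be the set on which a classifier predicts one of the labels, and let $\sigma>0$. We seek a vector $w$ with $\|w\|_\Sigma>\sigma\|w\|_*$. After a change of coordinates and a rescaling of the norm, we may take $\Sigma=I$ and $\sigma=1$.

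\begin{algorithm}[h]
\caption{Attack or certificate (for $\Sigma=I$ and $\sigma=1$)}\label{alg:extract}
\begin{algorithmic}[1]
\Require membership oracle for $S$, budget $\theta$, parameters $\delta,\tau,n$
\State $f\gets\delta+(1-2\delta)\mathbf 1_S$, \quad $X\gets0$, \quad $\Delta\gets(1-\tau)/n$
\For{$t=0,\Delta,\dots,(n-1)\Delta$}
\State $w\gets\frac1{n\sqrt{1-t}}\sum_{l=1}^nf(X+\sqrt{1-t}\,\xi_l)\,\xi_l$, with fresh $\xi_l\sim\cN(0,I)$
\State \textbf{if} $|w|>\|w\|_*$ \textbf{then return} $w$
\State $v\gets\arg\max_{\|v\|\le1}\ip wv$
\State $X\gets X+\theta\bigl(\sqrt{1-t}-\sqrt{1-t-\Delta}\bigr)v+\sqrt\Delta\,\xi$, with fresh $\xi\sim\cN(0,I)$
\EndFor
\State \textbf{return} failure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:extract} generates a Gaussian point gradually. Line 3 estimates the gradient of the probability of ending in $S$, and lines 5--6 push the point so as to raise that probability. The pushes have total norm at most $\theta$. Either some gradient passes the test in line 4, or the attack reaches $S$ as often as the Euclidean isoperimetric inequality predicts. A robust classifier rules out the second outcome.

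\section{Complexity Results}\label{sec:results}

\subsection{Any Two Levels Are Tractable}

\begin{theorem}\label{thm:two}
Under Assumptions~\ref{as:data} and~\ref{as:size}, each of the following tasks can be solved to additive error $\varepsilon$ in randomized time $\poly(N,1/\varepsilon)$.
\begin{enumerate}
\item[(a)] (No minimum.) Evaluate $\max_gR_g(h;\rho_g)$ for a given linear classifier $h$.
\item[(b)] (No maximum.) Given $q\in\Delta_G$, minimize $\sum_gq_gR_g(h;\rho_g)$ over linear classifiers. This includes Wasserstein DRO with one group.
\item[(c)] (No supremum.) Minimize $\max_gR_g(h;0)$ over linear classifiers.
\end{enumerate}
\end{theorem}

\subsection{Sharp Thresholds for Three Levels}

Our hard instances have $k=1$ and two groups with equal radii, one for each label. For $y\in\{\pm1\}$, the features of the group with label $y$ follow
\begin{equation}\label{eq:hard}
\alpha\,\cN(0,\Sigma)+(1-\alpha)\,\cN(y\mu_0,\Sigma).
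\end{equation}
The overlap $\alpha\in(0,1]$ is an arbitrary constant, and the lower bounds hold under the promise $\OPT\le\alpha$. They therefore apply even when the best classifier is very accurate.

The \emph{block norm} with block size $B$ divides the coordinates into blocks of size $B$ and sums the $\ell_\infty$ norms of the blocks. On one-hot encoded categorical data, it counts the attributes that change.

\begin{theorem}[Threshold for the error]\label{thm:error}
Let Assumptions~\ref{as:data} and~\ref{as:size} hold.
\begin{enumerate}
\item[(a)] In time $\poly(N,1/\varepsilon)$ one can compute a linear classifier with a random intercept such that $\max_g\E_ZR_g(h_{w,b+Z};\rho_g)\le\OPT+\varepsilon$. In the same time one can achieve $(2,1,\varepsilon)$ with a deterministic linear classifier.
\item[(b)] For all $c\in[1,2)$ and $\alpha,\beta\in(0,1]$, there are $\varepsilon>0$ and a block size $B$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner achieves $(c,\beta,\varepsilon)$ for the block norm on the instances \eqref{eq:hard}.
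\end{enumerate}
\end{theorem}

So the factor $2$ cannot be improved for general norms, even if the learner faces only a small constant fraction of the radius. For $\ell_p$ norms with $p<2$, shrinking the radius does help, and we can say by exactly how much. Let $\gamma_p=(\E|\xi|^p)^{1/p}$ for $\xi\sim\cN(0,1)$. This constant increases from $\gamma_1=\sqrt{2/\pi}$ to $\gamma_2=1$.

\begin{theorem}[Threshold for the radius]\label{thm:radius}
Let Assumptions~\ref{as:data} and~\ref{as:size} hold with the $\ell_p$ norm, for a fixed $p$.
\begin{enumerate}
\item[(a)] If $p\in\{2,\infty\}$, then $(1,1,\varepsilon)$ is achievable with a linear classifier in time $\poly(N,1/\varepsilon)$.
\item[(b)] If $1\le p<2$, then for all fixed $\beta<\gamma_p$ and $\varepsilon>0$, the guarantee $(1,\beta,\varepsilon)$ is achievable with a linear classifier in polynomial time.
\item[(c)] If $1\le p<2$, then for all $\beta\in(\gamma_p,1]$ and $\alpha\in(0,1]$ there are $c>1$ and $\varepsilon>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner achieves $(c,\beta,\varepsilon)$ on the instances \eqref{eq:hard}.
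\end{enumerate}
\end{theorem}

Outside the Gaussian model, the hardness also reaches the squared Euclidean cost when the features are discrete.

\begin{corollary}\label{cor:binary}
Suppose that the features and their perturbations lie in $\{0,1\}^D$, and that each ball bounds the expected squared Euclidean displacement. There is $\varepsilon>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no $\poly(D)$-time learner with sample access to two groups achieves $(1,1,\varepsilon)$ against the linear benchmark.
\end{corollary}

\section{Discussion}\label{sec:disc}

The algorithm of \cite{konti} alternates between reweighting the groups and improving the model for the current weights. In our model, Theorem~\ref{thm:two}(b) solves the second task globally for every choice of weights. Theorem~\ref{thm:error}(b) shows that, for block norms, this still does not bring a deterministic classifier within any factor below two of the optimum. A larger network or a different surrogate loss cannot help, since the lower bound allows any efficient output. There is no conflict with guarantees of stationarity, which do not bound the gap to the optimal error.

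The upper bounds identify two remedies in this model. One is to randomize the intercept, where an application permits it and a guarantee in expectation for each group is enough. The other is to use the $\ell_2$ or $\ell_\infty$ cost. Strong convexity of the cost on the features, which is the type of condition used in \cite{sinha,konti}, is not sufficient: squared $\ell_p$ norms with $1<p<2$ are strongly convex and fall under Theorem~\ref{thm:radius}(c).

Our algorithms need known parameters, a shared covariance and a fixed $k$. They compete with linear classifiers, and we make no claim that they are practical. The same restrictions strengthen the lower bounds, which in particular apply to learners that only see samples. We do not determine the thresholds for $2<p<\infty$, although Lemma~\ref{lem:transfer} transfers any constant-factor hardness of the $2\to p$ operator norm.

\section{Conclusion}\label{sec:concl}

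Robustness across groups and robustness within groups can each be tractable while their combination is NP-hard. In the Gaussian mixture model studied here, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the combination costs an efficient deterministic classifier exactly a factor of $2$ in the error in the worst case over norms. For the $\ell_p$ norm with $1\le p<2$, it costs exactly a factor of $\gamma_p$ in the radius.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Complexity Analysis}

\subsection{Preliminaries}

For a matrix $A$ with $d$ rows, define the operator norm
\[
\mathrm{op}(A)=\max_{|u|\le1}\|Au\|=\max_{\|w\|_*\le1}|A^\top w|.
\]
A \emph{$\kappa$-approximation} is a number in $[\kappa\,\mathrm{op}(A),\mathrm{op}(A)]$. We use two published hardness results.

\begin{proposition}\label{prop:hard}
Computing a $\kappa$-approximation is NP-hard in the following cases:
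\begin{enumerate}
\item[(a)] for every $\kappa\in(0,1)$, for the block norm with some block size $B=B(\kappa)$ \cite{brs};
\item[(b)] for every $\kappa\in(\gamma_p,1)$, for the $\ell_p$ norm with $1\le p<2$ \cite{brs,bgglt}.
\end{enumerate}
\end{proposition}

Part (a) is a case of the general theorem of \cite{brs}, which we recall. Let $0<\tau<1$, and let $f_B:\R^B\to X_B$ be linear maps into finite-dimensional normed spaces. Suppose that $\|f_B(a)\|\le|a|$, with equality on coordinate vectors. Suppose also that for every $\eta>0$ there is $\delta>0$, independent of $B$, such that $\|f_B(a)\|>(\tau+\eta)|a|$ implies $\|a\|_4>\delta|a|$. Then for every $\kappa>\tau$ there is $B$ such that it is NP-hard to $\kappa$-approximate the norm of an operator from $\ell_2$ to $\ell_1(X_B)$. Since $\|a\|_\infty\le\|a\|_4$, the identity maps into $X_B=\ell_\infty^B$ satisfy these conditions for every $\tau$.

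To obtain \eqref{eq:basis}, take a $2$-approximate barycentric spanner of the unit ball of $V$, which is computable in polynomial time \cite{ak}. This is a basis inside the ball in which every point of the ball has coordinates in $[-2,2]$. Its coordinate functionals extend to $\R^d$ with dual norm at most $2$ by Hahn--Banach, and convex programming finds the extensions.

We describe the algorithms with exact arithmetic, Gaussian sampling and convex optimization. These can be implemented with error $2^{-\poly(N)}$ \cite{gls}, and our estimates have inverse polynomial slack. Algorithm~\ref{alg:extract} queries a discontinuous function, but only at Gaussian points with covariance at least $\tau I$, so rounding changes the law of the answers negligibly. We freely replace $\varepsilon$ by a constant multiple of itself.

\subsection{Properties of the Robust Error}

For a random variable $T\in(-\infty,\infty]$, let $Q$ be the quantile function of $T_+=\max(T,0)$. Define
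\begin{equation}\label{eq:lambda}
\Lambda(T;\rho)=\sup\bigl\{\Pr(E):\|T_+\mathbf 1_E\|_{L_r}\le\rho\bigr\}
=\sup\bigl\{a\in[0,1]:\|Q\mathbf 1_{(0,a)}\|_{L_r(0,1)}\le\rho\bigr\}.
\end{equation}
The event $E$ may use independent randomness. The two expressions agree because the cheapest event of a given probability consists of the smallest values of $T_+$. Such formulas are standard in Wasserstein classification \cite{honguyen}. If $T$ has a density, then $\Lambda(T;\cdot)$ is continuous.

\begin{lemma}\label{lem:lambda}
Let $(x,y)\sim\mathbb P^g$.
\begin{enumerate}
\item[(i)] If $\Pr(T'\le u)\ge\Pr(T\le u)-\eta$ for all $u\in[0,\infty)$, then $\Lambda(T';\rho)\ge\Lambda(T;\rho)-\eta$.
\item[(ii)] For every classifier $h$ and $0\le\rho'<\rho$, we have $R_g(h;\rho)\ge\Lambda(\dist(x,\{h\ne y\});\rho')$. Distances are measured in $\|\cdot\|$.
\item[(iii)] For $T=y(\ip wx+b)$, we have $R_g(h_{w,b};\rho)\le\Lambda(T;\|w\|_*\rho)$, with equality if $w\ne0$.
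\item[(iv)] For any real random variable $Z$, the conditional laws of $T$ satisfy $\E_Z\Lambda(T\mid Z;\rho)\le\Lambda(T;\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The hypothesis gives $Q'(a)\le Q(a+\eta)$. Hence $a-\eta$ is feasible for $T'$ in \eqref{eq:lambda} whenever $a\ge\eta$ is feasible for $T$.

(ii) On a feasible event, move $x$ to the first point of a countable dense subset of $\{h\neq y\}$ that lies within $\dist(x,\{h\ne y\})+\rho-\rho'$. The displacement has $L_r$ norm at most $\rho$.

(iii) An error at $x'$ forces $T_+\le\|w\|_*\|x'-x\|$, so the error event is feasible. If $w\ne0$, then $\dist(x,\{h\ne y\})=T_+/\|w\|_*$ and $T$ has a density. Equality follows from (ii) and continuity when $\rho>0$, and it is immediate when $\rho=0$.

(iv) Take the optimal quantile event conditionally on each value of $Z$. The resulting event is feasible for $T$.
\end{proof}

By (i), we can compute $\Lambda$ for a one-dimensional Gaussian mixture to error $\varepsilon$. It suffices to replace its law by $O(1/\varepsilon)$ quantiles and apply \eqref{eq:lambda}. By (iii), we can therefore evaluate the robust errors of any linear classifier, and select the best one from a list.

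\subsection{Analysis of the Profile Search}

For a profile define
\[
F_g(m,b,s)=\Lambda\bigl(y(m(\mu)+b+s\xi);\rho_g\bigr),
\]
where $(\mu,y)$ is drawn from group $g$ and $\xi\sim\cN(0,1)$ is independent. The distribution functions of $\cN(a,s^2)$ and $\cN(a',s'^2)$ differ uniformly by $O((|a-a'|+|s-s'|)/s)$. By Lemma~\ref{lem:lambda}(i),
\begin{equation}\label{eq:stable}
|F_g(m,b,s)-F_g(m',b',s')|=O\Bigl(\frac{\max_\mu|m(\mu)-m'(\mu)|+|b-b'|+|s-s'|}{s}\Bigr).
\end{equation}

\begin{lemma}\label{lem:grid}
For every linear classifier $h$, one of the following holds.
\begin{enumerate}
\item[(i)] A constant classifier has robust error at most $R_g(h;\rho_g)+\varepsilon$ in every group $g$, at every radius.
\item[(ii)] Some listed profile has $F_g(m,b,s)\le R_g(h;\rho_g)+\varepsilon$ for all $g$, and $s\le\max_{w\in\cK_m}\|w\|_\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $h=h_{w^\circ,b^\circ}$ with $\|w^\circ\|_*=1$. Then $N^{-3/2}\le\|w^\circ\|_\Sigma\le N^{3/2}$ and $\E|\ip{w^\circ}x|\le2N^2$. If $|b^\circ|>2N^2/\varepsilon$, Markov's inequality shows that $h$ agrees with a constant outside probability $\varepsilon$ in each group. Shifts do not affect a constant classifier, so (i) holds.

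Otherwise put $\tilde w=(1-2k\zeta)w^\circ$, let $m_j$ be the multiple of $\zeta$ nearest to $\ip{a_j}{\tilde w}$, and set
\[
w'=\tilde w+\sum_j\bigl(m_j-\ip{a_j}{\tilde w}\bigr)a_j^*.
\]
Then $w'\in H_m$, $\|w'\|_*\le1-k\zeta$ and $\|w'-w^\circ\|_*\le3k\zeta$. Round $b^\circ$ toward zero to obtain $b$, and round $\|w'\|_\Sigma$ down to obtain $s$. By Lemma~\ref{lem:lambda}(iii), $R_g(h;\rho_g)$ is the value of $F_g$ at the profile of $h$. Now \eqref{eq:stable} gives (ii) for a small enough $\zeta=1/\poly(N,1/\varepsilon)$.
\end{proof}

In the proofs below, the two constant classifiers are always among the candidates. This takes care of case (i).

\begin{proof}[Proof of Theorem~\ref{thm:error}(a)]
The score $y(\ip{w_m}x+b+Z)$ has exactly the law that defines $F_g(m,b,s)$. Parts (iii) and (iv) of Lemma~\ref{lem:lambda} give
\begin{equation}\label{eq:random}
\E_ZR_g(h_{w_m,b+Z};\rho_g)\le F_g(m,b,s).
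\end{equation}
Choosing the listed profile that minimizes $\max_gF_g$ proves the first claim. At every point, $h_{w_m,b+Z}$ agrees with $h_{w_m,b}$ with probability at least $1/2$. Under any distribution, the error of $h_{w_m,b}$ is thus at most twice the expected error of $h_{w_m,b+Z}$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(a)]
In both cases we can maximize $\|w\|_\Sigma$ over $\cK_m$ in polynomial time. For $p=2$, this is the trust-region problem on a Euclidean ball in $H_m$. For $p=\infty$, the set $\cK_m$ is the $\ell_1$ ball cut by $k$ hyperplanes. Each of its vertices has at most $k+1$ nonzero coordinates, so the vertices can be enumerated.

For the profile in Lemma~\ref{lem:grid}(ii), the segment from $w_m$ to the maximizer contains a point $w\in\cK_m$ with $\|w\|_\Sigma=s$. It satisfies $R_g(h_{w,b};\rho_g)\le F_g(m,b,s)$. We try all listed profiles and return the best candidate.
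\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Part (a) was shown after Lemma~\ref{lem:lambda}. For (b), choose the listed profile that minimizes $\sum_gq_gF_g$. By \eqref{eq:random} and Markov's inequality, one draw of $Z$ gives weighted error at most $\sum_gq_gF_g+\varepsilon$ with probability at least $\varepsilon/2$. Return the best of $O(1/\varepsilon)$ draws. For (c), the norm is irrelevant when all radii are zero, so Theorem~\ref{thm:radius}(a) applies with $p=2$.
\end{proof}

\subsection{Rounding for the $\ell_p$ Cost}

Fix $1\le p<2$, and let $p'\in(2,\infty]$ be the conjugate exponent. Constants in $O(\cdot)$ depend only on $p$ and $k$.

\begin{lemma}[Scalar rounding]\label{lem:scalar}
Let $\xi\sim\cN(0,1)$, $a\in\R$ and $\sigma\ge0$, and put $t=\sqrt{a^2+\sigma^2}$. One can compute a function $\psi$ with
\[
\E\psi(\xi)=a,\qquad\E\,\xi\psi(\xi)=\sigma,\qquad\|\psi(\xi)\|_{L_{p'}}\le t/\gamma_p,\qquad|\psi(\xi)|\le O(t)(1+|\xi|)^{p-1}.
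\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:moment}
\|u+v\xi\|_{L_p}\ge\gamma_p\sqrt{u^2+v^2}\qquad\text{for all }u,v\in\R.
\end{equation}
This is clear for $v=0$. Otherwise let $M(u)=\E|u+v\xi|^p$. Its second derivative is the convolution of a Gaussian density with $p(p-1)|u|^{p-2}$, or with twice the point mass at zero if $p=1$. A convolution of symmetric unimodal functions is symmetric unimodal, so $M'$ is concave on $[0,\infty)$. Since $M'(0)=0$, the ratio $M'(u)/u$ is nonincreasing, and hence $z\mapsto M(\sqrt z)$ is concave. For an independent standard normal $\xi'$, Jensen's inequality gives $M(u)\ge\E M(u\xi')=\gamma_p^p(u^2+v^2)^{p/2}$. This is \eqref{eq:moment}.

By \eqref{eq:moment}, the functional $u+v\xi\mapsto au+\sigma v$ on a two-dimensional subspace of $L_p$ has norm $\nu\le t/\gamma_p$. Hahn--Banach represents it by some $\psi\in L_{p'}$ of norm $\nu$. The norm is attained at some $Y=u+v\xi$ with $u^2+v^2=1$, which a two-dimensional convex program finds. Equality in H\"older's inequality gives $\psi=\nu\sign(Y)|Y|^{p-1}/\|Y\|_{L_p}^{p-1}$, and the growth bound follows.
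\end{proof}

\begin{lemma}[Vector rounding]\label{lem:round}
Fix a small $\eta>0$, and suppose that $N^{-2}\le s\le\max_{w\in\cK_m}\|w\|_\Sigma$. In randomized polynomial time one can find $w\in H_m$ with
\[
\|w\|_{p'}\le1/\gamma_p+O(\eta)\qquad\text{and}\qquad\|w\|_\Sigma^2\ge(1-3\eta)s^2 .
\]
\end{lemma}

\begin{proof}
Let $\Pi w=w-\sum_j(\ip{a_j}w-m_j)a_j^*$. This is an affine projection onto $H_m$, and $J(w)=\|\Pi w\|_\Sigma^2$ is a convex quadratic. Let $\delta>0$ be a constant, chosen in Step 4.

\medskip\noindent\textbf{Step 1: relaxation.}
Round a maximizer over $\cK_m$ toward zero, coordinatewise, to a grid in $[-1,1]$ of polynomial size. For a fine enough grid, the result satisfies
\begin{equation}\label{eq:constraints}
J(w)\ge(1-\eta)s^2,\qquad-\eta\le\ip{a_j}w-m_j\le\eta,\qquad\sum_i|w_i|^{p'}\le1.
\end{equation}
The last constraint is omitted if $p'=\infty$.

For an integer $L=O(1/\delta)$, compute consistent distributions of grid values on all sets of at most $L+2$ coordinates, subject to the following condition. After conditioning on any values of at most $L$ coordinates, the covariance matrix must be positive semidefinite and \eqref{eq:constraints} must hold in expectation. Multiplying by the probability of the conditioning event turns these into linear and semidefinite constraints on the moments. The program has polynomial size, and the rounded maximizer shows that it is feasible. For a given conditioning, write $\tilde\E$ for expectation, $\bar w$ for the mean and $C$ for the covariance.

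\medskip\noindent\textbf{Step 2: reducing correlations.}
Let $\lambda_i=\sum_j|a_{ji}|^p$, so that $\sum_i\lambda_i\le k$. Define scales $t_i$, weights $\omega_i$ and a potential $\Theta$ by
\begin{align*}
p'<\infty:&\quad t_i^2=\tilde\E w_i^2+\lambda_i^{2/p'},&\omega_i&=t_i^{p'},&\Theta&=\textstyle\sum_i(\bar w_i^2+t_i^2)^{p'/2};\\
p'=\infty:&\quad t_i=1,&\omega_i&=\lambda_i,&\Theta&=\textstyle\sum_i\omega_i\bar w_i^2.
\end{align*}
Coordinates with $t_i=0$ vanish identically, and we ignore them. In both cases $\tilde\E w_i^2\le t_i^2$ and $|a_{ji}|t_i\le\omega_i$. The quantities $\|t\|_{p'}$, $\sum_i\omega_i$ and $\Theta$ are all $O(1)$.

Put $c_{il}=C_{il}/(t_it_l)$, and condition on one more coordinate $w_l$. This preserves the mean of $t_i^2$. It raises the mean of $\bar w_i^2$ by $\Var(\tilde\E[w_i\mid w_l])$, which is at least $C_{il}^2/t_l^2$ by Cauchy--Schwarz. So the mean of $\Theta$ rises by at least $\sum_i\omega_ic_{il}^2$; for finite $p'$, this uses the tangent inequality for the convex function $z^{p'/2}$.

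If this sum exceeds $\delta$ for some $l$, condition on a value of $w_l$ that raises $\Theta$ by at least $\delta/2$. Since $\Theta$ is bounded, there is such a value with inverse polynomial probability. After $O(1/\delta)$ steps, fewer than $L$, we reach
\begin{equation}\label{eq:corr}
\sum_i\omega_ic_{il}^2\le\delta\qquad\text{for every }l.
\end{equation}

\medskip\noindent\textbf{Step 3: rounding.}
Let $\sigma_i=\sqrt{C_{ii}}$, and draw jointly Gaussian standard normals $\xi_i$ with $(\sigma_i\xi_i)_i\sim\cN(0,C)$. Call $i$ \emph{quiet} if $\sigma_i\le\eta t_i$. For quiet $i$ set $\hat w_i=\bar w_i+\sqrt{\pi/2}\,\sigma_i\sign\xi_i$. For the others set $\hat w_i=\psi_i(\xi_i)$, where $\psi_i$ comes from Lemma~\ref{lem:scalar} with $(a,\sigma)=(\bar w_i,\sigma_i)$.

In both cases, $\hat w_i-\bar w_i-\sigma_i\xi_i$ is a function of $\xi_i$ orthogonal to $1$ and $\xi_i$. It is then orthogonal to every $\xi_l$, because $\E[\xi_l\mid\xi_i]$ is linear in $\xi_i$. Thus $\hat w$ has mean $\bar w$ and covariance $\succeq C$, and
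\begin{equation}\label{eq:value}
\E J(\hat w)\ge\tilde\E J(w)\ge(1-\eta)s^2.
\end{equation}

Let $z$ be $\hat w$ with each quiet coordinate replaced by $\bar w_i$. Then $\E z=\bar w$ and $\|\hat w-z\|_{p'}=O(\eta)$. If $p'=\infty$, then $\|z\|_\infty\le1/\gamma_p$ surely. Otherwise
\[
\E\|z\|_{p'}^{p'}\le\gamma_p^{-p'}\sum_i(\tilde\E w_i^2)^{p'/2}\le\gamma_p^{-p'}.
\]
For coordinates $i,l$ that are not quiet, $|\E\xi_i\xi_l|\le|c_{il}|/\eta^2$. By Hermite expansion, the same bound holds for the correlation of any function of $\xi_i$ with any function of $\xi_l$. So if $U_i$ is a function of $\xi_i$ with standard deviation $O(\omega_i)$, then \eqref{eq:corr} and Cauchy--Schwarz give
\[
\Var\sum_{i\text{ not quiet}}U_i\le O(\eta^{-2})\sum_{i,l}\omega_i\omega_l|c_{il}|=O(\sqrt\delta/\eta^2).
\]
Apply this to $U_i=a_{ji}z_i$ and, for finite $p'$, to $U_i=|z_i|^{p'}$. By Chebyshev's inequality, outside an event $\mathcal B$ of probability $O(\sqrt\delta/\eta^4)$ we have $\|z\|_{p'}\le1/\gamma_p+\eta$ and $|\ip{a_j}z-m_j|\le2\eta$ for all $j$. Consequently,
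\[
\|\Pi\hat w\|_{p'}\le1/\gamma_p+O(\eta)\qquad\text{outside }\mathcal B.
\]
Let $K=\max(1,\|\Pi\hat w\|_{p'})$. The growth bound in Lemma~\ref{lem:scalar} and Minkowski's inequality give $\E K^4=O(1)$.

\medskip\noindent\textbf{Step 4: selection.}
If $\|w_m\|_\Sigma\ge s$, return $w_m$. Otherwise there are two ways to succeed. If $\mathcal B$ does not occur and $J(\hat w)\ge(1-3\eta)s^2$, return $\Pi\hat w$. If $J(\hat w)\ge(2sK/\eta)^2$, return
\[
(1-\eta/K)\,w_m+(\eta/K)\,\Pi\hat w\in H_m.
\]
This vector has $\ell_{p'}$ norm at most $1+\eta$ and $\Sigma$-norm at least $2s-s=s$.

Let $\mathcal S$ be the event that one of these cases occurs. Outside $\mathcal S$,
\[
J(\hat w)\le(1-3\eta)s^2+4s^2\eta^{-2}K^2\mathbf 1_{\mathcal B}.
\]
By Cauchy--Schwarz, the right side has mean at most $(1-2\eta)s^2$ once $\delta$ is small enough in terms of $\eta$, $p$ and $k$. Then \eqref{eq:value} gives $\E[J(\hat w)\mathbf 1_{\mathcal S}]\ge\eta s^2$. Since $J(\hat w)\le N^3K^2$ and $s\ge N^{-2}$, Cauchy--Schwarz gives $\Pr(\mathcal S)\ge1/\poly(N)$. Polynomially many repetitions suffice.
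\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(b)]
Choose $\eta$ small compared with $\varepsilon$, and small enough that the norm bound in Lemma~\ref{lem:round} is at most $1/\beta$. Apply that lemma to the profile from Lemma~\ref{lem:grid}(ii). If its output has $\Sigma$-norm above $s$, move toward $w_m$ until the $\Sigma$-norm equals $s$. We obtain $w\in H_m$ with $\|w\|_*\le1/\beta$ and $(1-3\eta)s\le\|w\|_\Sigma\le s$. By Lemma~\ref{lem:lambda}(iii) and \eqref{eq:stable},
\[
R_g(h_{w,b};\beta\rho_g)\le F_g(m,b,\|w\|_\Sigma)\le F_g(m,b,s)+O(\eta).
\]
We try every listed profile and return the candidate that is best at the radii $\beta\rho_g$.
\end{proof}

\subsection{Algorithmic Isoperimetry and the Lower Bounds}

\begin{lemma}[Isoperimetry or a certificate]\label{lem:iso}
Fix $\theta>0$ and $\eta\in(0,1)$, and let $\sigma$ and $1/\sigma$ be at most $\poly(N)$. There is a polynomial-time procedure that, given a membership oracle for a Borel set $S$, either fails or returns $w$ with $\|w\|_\Sigma>\sigma\|w\|_*$. For $x\sim\cN(0,\Sigma)$, it satisfies
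\[
\Pr(\text{it returns a vector})+\Pr\bigl(\dist(x,S)\le\sigma(\theta+\eta)\bigr)\ \ge\ \Phi\bigl(\Phi^{-1}(\Pr(x\in S))+\theta\bigr)-\eta .
\]
\end{lemma}

\begin{proof}
Replace $x$ by $\Sigma^{-1/2}x$ and the norm by $v\mapsto\|\Sigma^{1/2}v\|/\sigma$. A vector $w$ in the new coordinates corresponds to $\Sigma^{-1/2}w$ in the old ones. We may thus assume $\Sigma=I$, $\sigma=1$ and $K^{-1}|v|\le\|v\|\le K|v|$, with $K=\poly(N)$. We run Algorithm~\ref{alg:extract}.

\medskip\noindent\textbf{The potential.}
Let $\mathcal I=\varphi\circ\Phi^{-1}$ and $\Psi(a)=\Phi(\Phi^{-1}(a)+\theta)$. Differentiation gives
\[
\Psi'(a)=e^{-\theta\Phi^{-1}(a)-\theta^2/2},\qquad\Psi''(a)=-\theta\,\Psi'(a)/\mathcal I(a).
\]
So $\Psi$ is increasing and concave, with $\Psi(0)=0$. Choose a constant $\delta\le\eta/4$ with $\Psi(2\delta)\le\eta/4$. Set $\tau=\delta\eta^2/(4K^2d)$. By Markov's inequality,
\begin{equation}\label{eq:tail}
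\Pr\bigl(\|\sqrt\tau\,\xi\|>\eta/2\bigr)\le\delta\qquad\text{for }\xi\sim\cN(0,I).
\end{equation}

For $t\le T:=1-\tau$, let $u(t,x)=\E f(x+\sqrt{1-t}\,\xi)\in[\delta,1-\delta]$. This function is smooth and solves the backward heat equation $\partial_tu+\frac12\sum_i\partial_i^2u=0$. Its gradient is
\[
\nabla u(t,x)=(1-t)^{-1/2}\,\E\bigl[f(x+\sqrt{1-t}\,\xi)\,\xi\bigr].
\]
For a unit vector $e$, consider all $[0,1]$-valued functions of $\xi$ with mean $a$. The expected product with $\ip e\xi$ is largest for the indicator of a halfspace, where it equals $\mathcal I(a)$. Hence, as in \cite{bakry},
\begin{equation}\label{eq:grad}
|\nabla u|\le\mathcal I(u)/\sqrt{1-t}.
\end{equation}

\medskip\noindent\textbf{The process.}
The iterates of the algorithm are the values at the grid times of
\[
X_t=W_t+\int_0^t\frac{\theta\,v_z}{2\sqrt{1-z}}\,dz .
\]
Here $W$ is a standard Brownian motion, and $w_t,v_t$ are the vectors computed at the last grid time. For the analysis, let the process continue after a vector has been returned. Since $\|v_t\|\le1$, we have $\|X_t-W_t\|\le\theta$.

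Let $e_t=|\nabla u(t,X_t)-w_t|$. The estimate in line 3 is unbiased, with mean error at most $\sqrt{d/(\tau n)}$. Differentiating the Gaussian kernel shows that $\nabla u$ is $\poly(d,1/\tau)$-Lipschitz on $[0,T]\times\R^d$. Within one step, $X$ moves by at most $\sqrt{d/n}+\theta K/(n\sqrt\tau)$ in expected Euclidean norm. Therefore $\sup_t\E e_t\le\poly(N)/\sqrt n$.

\medskip\noindent\textbf{The drift.}
Until a vector is returned, $\ip{w_t}{v_t}=\|w_t\|_*\ge|w_t|$. Since $|v_t|\le K$, this gives
\[
\ip{\nabla u}{v_t}\ge|\nabla u|-(K+1)e_t .
\]
By It\^o's formula and \eqref{eq:grad}, the drift of $\Psi(u(t,X_t))$ during this period is
\begin{align*}
\Psi'(u)\Bigl[\frac{\theta\ip{\nabla u}{v_t}}{2\sqrt{1-t}}-\frac{\theta|\nabla u|^2}{2\,\mathcal I(u)}\Bigr]
&\ge\frac{\theta\,\Psi'(u)}{2\sqrt{1-t}}\bigl(\ip{\nabla u}{v_t}-|\nabla u|\bigr)\\
&\ge-\frac{\theta\,\Psi'(\delta)(K+1)}{2\sqrt{1-t}}\,e_t .
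\end{align*}
The martingale part has a bounded integrand. Take $n=\poly(N)$ so large that the expected integral of the last expression is at least $-\eta/4$. Stop when a vector is returned, or at time $T$ if none is. Since $0\le\Psi\le1$,
\begin{equation}\label{eq:stop}
\Pr(\text{return})+\E\Psi(u(T,X_T))\ge\Psi(u(0,0))-\eta/4 .
\end{equation}

\medskip\noindent\textbf{The endpoints.}
We have $u(0,0)\ge\Pr(x\in S)-\delta$. Concavity makes $\Psi$ subadditive, so
\[
\Psi(u(0,0))\ge\Psi(\Pr(x\in S))-\eta/4.
\]
At the other end, $\E\Psi(u(T,X_T))\le\eta/4+\Pr(u(T,X_T)>2\delta)$. If $u(T,X_T)>2\delta$, then $X_T+\sqrt\tau\,\xi$ lies in $S$ with conditional probability above $\delta$. By \eqref{eq:tail}, this forces $\dist(X_T,S)\le\eta/2$. Also, $\|W_1-W_T\|\le\eta/2$ outside probability $\delta$. Hence
\[
\Pr(u(T,X_T)>2\delta)\le\Pr\bigl(\dist(W_1,S)\le\theta+\eta\bigr)+\eta/4 .
\]
Since $W_1\sim\cN(0,I)$, substituting these bounds into \eqref{eq:stop} proves the lemma.
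\end{proof}

For the Euclidean norm with $\Sigma=I$ and $\sigma=1$, no vector can be returned. Letting $\eta\to0$ then recovers the Gaussian isoperimetric inequality, so the constant in Lemma~\ref{lem:iso} is sharp.

Let $\Gamma(t)=\Lambda(\xi;t)$ for $\xi\sim\cN(0,1)$. By \eqref{eq:lambda}, this function is continuous, with $\Gamma(0)=1/2$ and limit $1$ at infinity. It is strictly increasing as long as it is below $1$.

\begin{lemma}[From learners to operator norms]\label{lem:transfer}
Fix a family of norms as in Assumption~\ref{as:size}, each within a factor $\poly(d)$ of the Euclidean norm. Let the constants $c\ge1$, $\alpha,\beta\in(0,1]$, $\kappa\in(0,1)$ and $\varepsilon,t>0$ satisfy
\begin{equation}\label{eq:gap}
c\,\alpha\,\Gamma(t)+\varepsilon<\alpha\,\Gamma(\beta t/\kappa).
\end{equation}
Suppose that a polynomial-time learner achieves $(c,\beta,\varepsilon)$ on all instances \eqref{eq:hard} with $\OPT\le\alpha$. Then $\mathrm{op}(A)$ has a randomized polynomial-time $\kappa$-approximation.
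\end{lemma}

\begin{proof}
By continuity, \eqref{eq:gap} also holds for some $\kappa'\in(\kappa,1)$. Let $\eta>0$ be a sufficiently small constant.

\medskip\noindent\textbf{The instance.}
Scale $A\ne0$ to have spectral norm in $[1/2,1]$. Put $\Sigma=AA^\top+\varsigma^2I$, where $\varsigma$ is inverse polynomial and so small that
\begin{equation}\label{eq:reg}
|A^\top w|\le\|w\|_\Sigma\le|A^\top w|+\eta\,\mathrm{op}(A)\|w\|_*\qquad\text{for all }w.
\end{equation}
Let $w^\circ$ maximize $\|w\|_\Sigma$ subject to $\|w\|_*=1$, and let $\sigma^\circ$ be the maximum.

Guess $\sigma_0$ with $\sigma_0\le\sigma^\circ\le(1+\eta)\sigma_0$ from a geometric grid. Also guess a signed coordinate vector $e$ with $\ip{w^\circ}e\ge|w^\circ|/\sqrt d$, which is at least inverse polynomial. There are polynomially many guesses. We try all of them, with a time limit on the learner and on its output, and we analyze the correct one. Form the instance \eqref{eq:hard} with $\mu_0=Me$, for a large polynomial $M$, and with both radii equal to $\rho=\alpha^{1/r}t\sigma_0$.

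\medskip\noindent\textbf{The optimum is small.}
In either group, the score $T$ of $h_{w^\circ,0}$ has law
\[
\alpha\,\cN\bigl(0,(\sigma^\circ)^2\bigr)+(1-\alpha)\,\cN\bigl(M',(\sigma^\circ)^2\bigr),\qquad M'=M\ip{w^\circ}e.
\]
Let $E$ be feasible in \eqref{eq:lambda}. Conditionally on the first component, its cost is at most $\alpha^{-1/r}\rho\le t\sigma^\circ$. So the part of $E$ in this component has probability at most $\alpha\Gamma(t)$. When $M'>2\rho$, the part in the second component has probability at most $\Phi(-M'/(2\sigma^\circ))+2\rho/M'$, by Markov's inequality. This is at most $\eta$ for a large enough $M$. Therefore
\[
\OPT\le\alpha\Gamma(t)+\eta\le\alpha,
\]
where the last step uses $\Gamma(t)<1$, which follows from \eqref{eq:gap}. With probability at least $2/3$, the learner returns $h$ with
\begin{equation}\label{eq:upper}
\max_gR_g(h;\beta\rho)\le c\,\alpha\,\Gamma(t)+c\eta+\varepsilon .
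\end{equation}

\medskip\noindent\textbf{Extraction.}
Run the procedure of Lemma~\ref{lem:iso} with $\sigma=\kappa'\sigma_0$, for both sets $\{h=1\}$ and $\{h=-1\}$, and for every $\theta\in\{\eta,2\eta,\dots,\lceil\eta^{-2}\rceil\eta\}$. We claim that at least one of these runs returns a vector with probability above $\eta$.

Suppose not. One of the two sets, say $S=\{h=1\}$, has $\cN(0,\Sigma)$-measure at least $1/2$. Let $D=\dist(x,S)$ for $x\sim\cN(0,\Sigma)$. Then $\Pr(D=0)\ge1/2$, and Lemma~\ref{lem:iso} gives $\Pr(D\le\sigma(\theta+\eta))\ge\Phi(\theta)-2\eta$ for every $\theta$ in the grid. Since $\Phi$ is $\frac12$-Lipschitz and $\Phi(1/\eta)\ge1-\eta$, it follows that
\[
\Pr(D\le\sigma u)\ge\Phi(u)-3\eta\qquad\text{for all }u\ge0.
\]
In the group with label $-1$, spend the whole budget on the first component. Parts (i) and (ii) of Lemma~\ref{lem:lambda}, with the continuity of $\Gamma$, give
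\[
\max_gR_g(h;\beta\rho)\ge\alpha\bigl(\Gamma(\beta t/\kappa')-3\eta\bigr).
\]
For small $\eta$ this contradicts \eqref{eq:upper}, and the claim follows.

After constantly many repetitions of the learner and of these runs, we obtain with probability at least $2/3$ a vector with $\|w\|_\Sigma>\kappa'\sigma_0\|w\|_*$. By \eqref{eq:reg},
\[
\frac{|A^\top w|}{\|w\|_*}\ge\Bigl(\frac{\kappa'}{1+\eta}-\eta\Bigr)\mathrm{op}(A)\ge\kappa\,\mathrm{op}(A).
\]
We output the largest such ratio over all guesses. It never exceeds $\mathrm{op}(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}(b)]
Since $c<2$ and $\Gamma(0)=1/2$, there is $t>0$ with $c\,\Gamma(t)<1$. Choose $\kappa$ so small that $\Gamma(\beta t/\kappa)>c\,\Gamma(t)$, and then choose $\varepsilon>0$ satisfying \eqref{eq:gap}. Take $B=B(\kappa)$ from Proposition~\ref{prop:hard}(a). By Lemma~\ref{lem:transfer}, a polynomial-time learner would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
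\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(c)]
Choose $\kappa\in(\gamma_p,\beta)$ and $t>0$ with $\Gamma(t)<1$. Then $\Gamma(\beta t/\kappa)>\Gamma(t)$, so \eqref{eq:gap} holds for some $c>1$ and $\varepsilon>0$. Apply Lemma~\ref{lem:transfer} and Proposition~\ref{prop:hard}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Consider the instances constructed for Theorem~\ref{thm:radius}(c) with $p=r=1$ and $\beta=0.9>\gamma_1$. Their radius $\rho$ is at least inverse polynomial. Take a large polynomial $M$ and a small inverse polynomial $\delta$, with $2M/\delta$ an integer. Define
\[
\mathrm{Enc}(x)_{il}=\mathbf 1\{x_i\ge-M+l\delta\}\quad(1\le l\le2M/\delta),\qquad
\mathrm{Dec}(z)_i=-M+\delta\sum_lz_{il}.
\]
For all $x,x'$ and all binary $z,z'$,
\[
\delta\,|\mathrm{Enc}(x)-\mathrm{Enc}(x')|^2\le\|x-x'\|_1+d\delta,\qquad
\|\mathrm{Dec}(z)-\mathrm{Dec}(z')\|_1\le\delta\,|z-z'|^2 .
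\]
Give the learner encoded samples, with budget $\rho/\delta$ for the expected squared displacement.

By the first inequality, the robust error of $h\circ\mathrm{Enc}$ at radius $\rho-d\delta\ge0.9\rho$ is at most that of $h$ on the cube. Conversely, $h_{w,b}\circ\mathrm{Dec}$ is a linear classifier on the cube. Outside negligible probability, $\mathrm{Dec}(\mathrm{Enc}(x))$ lies within $d\delta$ of $x$ in $\ell_1$. So for $\|w\|_\infty=1$, the distribution function of the score changes uniformly by $o(1)$. The second inequality, the argument for Lemma~\ref{lem:lambda}(iii), and Lemma~\ref{lem:lambda}(i) now show that the optimum on the cube is at most $\OPT+o(1)$.

A learner that achieves $(1,1,\varepsilon)$ on the cube therefore achieves $(1,0.9,2\varepsilon)$ on the original instances. For small $\varepsilon$, this implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
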